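# How often must a universal policy wrapper intervene?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy wrapper guarantees goal reaching by overriding an uncertified base policy with a stabilizing fallback policy. We determine how often a model-free wrapper must override a base policy that needs no help. Suppose that the fallback contracts at rate $e^{-\sigma}$, that the powers of the linearized base loop grow at most like $k^{m-1}$, and that its nonlinear remainder has order $1+\alpha$. In the worst case, the best achievable number of overrides up to time $t$ is, in the sense of the upper limit,
$$\Bigl(\sqrt{m-1}+\sqrt{m-1+m/\alpha}\Bigr)^2\,\frac{\log t}{\sigma}.$$
An explicit wrapper attains this bound. The lower bound holds almost surely for every randomized wrapper, even when the base policy is globally asymptotically stabilizing and reward-optimal and its critic is exact. A logarithmic number of overrides remains necessary for $C^\infty$ dynamics. For Lipschitz dynamics the number is linear in $t$, and we find that constant too.

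## I. INTRODUCTION

Policies trained by reinforcement learning rarely come with a proof that they reach their goal. The *CALF-Wrapper* of Bolychev, Malaniya, Yaremenko, Krasnaya and Osinenko [1] supplies such a guarantee without a model. It switches between the trained *base policy* and a goal-reaching *fallback policy*, guided by the critic of the base policy.

The proof in [1] shows that the base policy acts only finitely often. Call each fallback step an *override*, and let $N(t)$ count the overrides before time $t$. Then CALF-Wrapper has $N(t)=t-O(1)$ almost surely, however good the base policy is. A supervisor that knew the model would never have to override a stabilizing base policy. We ask how much of this gap a model-free wrapper can close.

*The main idea:* finitely many observations cannot distinguish a stabilizing base policy from one that is weakly unstable near the goal. A wrapper must therefore pay, on some stabilizing policy, the full cost of containing that instability. This cost can be computed exactly.

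### A. Key Contributions

- A wrapper with uniform goal-reaching guarantees that overrides every smooth stable base policy $O(\log t)$ times, and every exponentially stable one finitely often (Theorems 1 and 2).
- A lower bound with the same leading constant, valid for all wrappers that guarantee goal reaching (Theorem 3).
- A logarithmic lower bound for $C^\infty$ dynamics, and the exact fraction of overrides for Lipschitz dynamics (Theorems 2 and 3).

### B. Related Work on Switching to a Fallback

*Critic-based wrappers.* The closest work is [1], together with its journal version [2] and its training-time variant [3]. All three obtain their guarantees by eventually giving the fallback permanent control.

*Certificate-based supervisors.* Simplex architectures [4], [5], uniting control [6] and opportunistic switching [7] can hand control to a preferred controller. They rely on a model, a Lyapunov function or a verified region.

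*Model-free switching.* Lu and Mo [8] treat linear systems with Gaussian noise. They invoke the fallback for a fixed time whenever the state norm crosses a threshold, and give upper bounds on the probability and cost of doing so. Li et al. [9] select among candidate controllers by testing an exponential envelope. We know of no earlier lower bound on the overrides that every model-free wrapper must impose on a stabilizing policy.

*Borrowed techniques.* Our wrapper uses norm thresholds as in [8] and a shrinking envelope as in funnel control [10]. Its geometric schedule, and the recurrence that ends Proposition 4, adapt the doubling analysis of online bidding [11]. Defeating an algorithm in stages goes back to Gold [12]. Removing recurrence by a drift in an extra coordinate is in the spirit of Wilson's plugs [13], and our reward uses potential-based shaping [14].

## II. PROBLEM STATEMENT

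This section defines the systems, the wrappers and the classes of base policies.

### A. Environment and Policies

The state space is $\mathbb R^n$, with Euclidean norm $\|\cdot\|$ and $\ell^1$ norm $|\cdot|$. The goal set is $\mathbb G=\{0\}$. The environment and the stationary policies $\pi_b,\pi_f$ are deterministic. Thus $S_{t+1}=b(S_t)$ after a base step and $S_{t+1}=f(S_t)$ after an override, where the closed-loop maps $b$ and $f$ are unknown.

A map is *globally asymptotically stable* (GAS) if the origin is Lyapunov stable and attracts every orbit. For a continuous map $f$, this is equivalent to a bound $\|f^k(s)\|\le\beta(\|s\|,k)$ with $\beta\in\mathcal{KL}$ [15]. That bound is the uniform goal-reaching property of [1] with failure probability zero.

**Definition 1 (Admissible Pair).** The pair $(b,f)$ is *admissible* if both maps are continuous, $f$ is GAS, and $b(0)=0$.

No stability is required of $b$. The condition $b(0)=0$ holds whenever $\pi_b(0)=\pi_f(0)$. If it fails, a trajectory converging to the origin can contain only finitely many base steps, and the count $t-O(1)$ cannot be improved.

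### B. Wrappers

A *wrapper* is a possibly randomized rule that selects $\pi_b$ or $\pi_f$ at each step. It may use the whole history of states, actions, rewards and critic values.

**Definition 2 (Sound Wrapper).** A wrapper is *sound* if $S_t\to0$ almost surely for every admissible pair, initial state and reward, and every critic that is bounded above.

CALF-Wrapper is sound by [1, Theorem 1].

### C. Regularity Classes

The fallback has *rate* $\sigma>0$ if, for some $C$, we have $\|f^k(s)\|\le Ce^{-\sigma k}\|s\|$ for all $k\ge0$ and all $s$ near the origin. A map that satisfies such a bound for some $\sigma>0$ is *locally exponentially stable*.

**Definition 3 (Base Classes).** For an integer $m\ge1$ and $\alpha>0$, write $b\in\mathcal B(m,\alpha)$ if some matrix $A$ satisfies
$$\|A^k\|=O(k^{m-1})\quad(k\to\infty),\qquad \|b(s)-As\|=O(\|s\|^{1+\alpha})\quad(s\to0).$$
For $L>1$, write $b\in\mathcal L(L)$ if $\limsup_{s\to0}\|b(s)\|/\|s\|\le L$.

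For $\alpha\le1$, let $C^{1,\alpha}$ denote the maps whose derivative is locally $\alpha$-Hölder. Every Lyapunov stable $C^{1,\alpha}$ map belongs to $\mathcal B(n,\alpha)$, because the Jacobian at a stable fixed point has spectral radius at most one [16]. More precisely, $m$ only has to bound the sizes of its Jordan blocks on the unit circle.

Throughout, we put
$$d:=m-1,\qquad a:=m/\alpha,\qquad c(m,\alpha):=\bigl(\sqrt d+\sqrt{d+a}\bigr)^2 .$$

## III. PROPOSED APPROACH

### A. Action Selection Mechanism

The wrapper works in rounds. In each round the fallback brings the state into a small ball. The base policy then keeps control until the state leaves a larger ball or a shrinking envelope.

> **Algorithm 1**
>
> **Require:** a time $T_0\ge0$, an exponent $a>0$, and radii $0<r_j\le R_j$.
>
> 1. Before time $T_0$, select the policies arbitrarily, for example by CALF-Wrapper.
> 2. For $j=1,2,\dots$:
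>    - Apply $\pi_f$ at least once, and until $\|S_t\|\le r_j$.
>    - Apply $\pi_b$ while $\|S_t\|\le\min\{R_j,(t+1)^{-a}\}$.

*Intuition behind the mechanism.* To leave the base policy alone for $H$ steps, the state must stay below about $H^{-a}$, where the nonlinearity is harmless. The linear part may amplify the state by $H^d$, so the run must start near $H^{-a-d}$. The amplification has to be undone after every round. Increasing $H$ slowly therefore wastes overrides on repetition, while increasing it quickly spends them too early. The constant $c(m,\alpha)$ is the best compromise.

### B. Theoretical Analysis

**Theorem 1.** *Algorithm 1 is sound. Moreover, for every admissible pair and every bounded set of initial states, there is a sequence $\delta_t\to0$ such that $\|S_t\|\le\delta_t$ for all $t$.*

*Proof.* Let $\omega(r):=\max_{\|s\|\le r}\|b(s)\|$, which tends to zero with $r$. Let $D\ge\omega(1)$ bound all states reachable by time $T_0$.

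For $t\ge T_0$, let $t'$ be the last time in $(T_0,t]$ whose state was produced by a base step, or $t'=T_0$ if there is none. Then $\|S_{t'}\|\le D$ and
$$\|S_t\|\le\beta(\|S_{t'}\|,t-t')\le\beta(D,0).$$
Now let $t>2T_0$. If $t'\le t/2$, then $\|S_t\|\le\beta(D,t/2)$. Otherwise the acceptance test at time $t'-1$ gives $\|S_t\|\le\beta(\omega((t/2)^{-a}),0)$. Both bounds tend to zero. ∎

For $\mathcal B(m,\alpha)$ we use $a=m/\alpha$ and
$$\theta:=1+\sqrt{\tfrac{d}{d+a}},\qquad \ell_j:=j^3\theta^j,\qquad R_j:=e^{-j-a\ell_j},\qquad r_j:=e^{-j-d\ell_j}R_j. \tag{1}$$
These parameters depend only on $m$ and $\alpha$.

**Theorem 2.** *Let $(b,f)$ be admissible and let $f$ have rate $\sigma$. From every initial state, Algorithm 1 satisfies the following claims.*

- **(C₁)** *With parameters (1), if $b\in\mathcal B(m,\alpha)$, then*
$$\limsup_{t\to\infty}\frac{N(t)}{\log t}\le\frac{c(m,\alpha)}{\sigma}.$$
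- **(C₂)** *With parameters (1), if $b$ is locally exponentially stable, then $N(t)$ is bounded.*
- **(C₃)** *With $a=1$, $R_j=e^{-j}$ and $r_j=e^{-2j}$, if $b\in\mathcal L(L)$, then*
$$\limsup_{t\to\infty}\frac{N(t)}{t}\le\frac{\log L}{\log L+\sigma}.$$

*Proof.* Every fallback phase is finite. If some round never ends, then $N(t)$ is bounded and all claims hold. So assume that each round $j$ ends at a finite time $t_j$.

In all three cases $\|b(s)\|=O(\|s\|)$ near the origin, so $\|S_{t_j}\|=O(R_j)$. Round $j+1$ therefore has at most $\sigma^{-1}\log(R_j/r_{j+1})+O(1)$ overrides. Summing gives
$$\sigma N(t_{j+1})\le\log\frac1{r_{j+1}}+\sum_{i\le j}\log\frac{R_i}{r_i}+O(j). \tag{2}$$

*Claim (C₁).* Choose $M,K$ with $\|A^k\|\le M(k+1)^d$ for all $k$ and $\|b(s)-As\|\le K\|s\|^{1+\alpha}$ near the origin. Put $H=e^{\ell_j}$ with $j$ large. Suppose that $\|s\|\le r_j$, that $k+1\le H$, and that $\|b^i(s)\|\le R_j$ for $i<k$. Variation of constants gives
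$$\|b^k(s)\|\le MH^dr_j+MKH^{m}R_j^{1+\alpha}=(Me^{-j}+MKe^{-\alpha j})R_j\le R_j .$$
Also $R_j\le(t+1)^{-a}$ whenever $t+1\le H$. By induction on $k$, the round cannot end at such a time. Hence $t_j+1>e^{\ell_j}$.

For $t_j\le t\le t_{j+1}$, estimate (2) now yields
$$\frac{\sigma N(t)}{\log(t+1)}\le\frac{(d+a)\ell_{j+1}+d\sum_{i\le j}\ell_i+O(j^2)}{\ell_j}.$$
If $d=0$, the right side tends to $a=c(1,\alpha)$. If $d>0$, its upper limit is at most $(d+a)\theta+d\theta/(\theta-1)=c(m,\alpha)$.

*Claim (C₂).* Let $\|b^k(s)\|\le C\lambda^k\|s\|$ near the origin, with $\lambda<1$. Suppose the base phase of a late round $j$ starts at time $t'$. During this phase $\|S_{t'+k}\|\le Cr_j\le R_j$, and
$$(t'+k+1)^a\|S_{t'+k}\|\le C\lambda^k(k+1)^a\cdot(t'+1)^a\|S_{t'}\|. \tag{3}$$
The factor $C\lambda^k(k+1)^a$ is bounded, and is at most one for $k\ge k_0$, with $k_0$ independent of $j$. If the phase takes any step, then $(t'+1)^a\|S_{t'}\|\le1$. So a phase that ends has at most $k_0$ steps.

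Together with (2), this gives $t'=O(\ell_j)$, and therefore $(t'+1)^ar_j\to0$. By (3), a sufficiently late round never ends, contrary to our assumption.

*Claim (C₃).* By (2), $\sigma N(t_{j+1})\le j^2/2+O(j)$. Fix $L'>L$. If a late round $i$ ends with $\|S_{t_i}\|>R_i$, it contains at least $i/\log L'$ base steps. Otherwise $(t_i+1)^{-1}<\|S_{t_i}\|\le e^{-i}$, so $t_i+1>e^i$.

Apply this to all rounds $\sqrt j\le i\le j$. For $t_j\le t\le t_{j+1}$ we obtain
$$t-N(t)\ge\min\Bigl\{e^{\sqrt j}-O(j^2),\ \sum_{\sqrt j\le i\le j}\frac{i}{\log L'}\Bigr\}=\frac{(1-o(1))j^2}{2\log L'}.$$
Thus $\limsup N(t)/t\le\log L'/(\log L'+\sigma)$. Let $L'\downarrow L$. ∎

## IV. ENVIRONMENTS

We now build the environments for the lower bound. They have two actions, one always chosen by $\pi_b$ and the other by $\pi_f$. The state is $s=(x,z)\in\mathbb R^m\times\mathbb R$. In higher dimensions, both maps send the remaining coordinates to zero.

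The base map pushes $x$ outward on a sequence of annuli that shrink to the origin. Between them it follows a stable map, which ensures Lyapunov stability. A slow drift in $z$ prevents orbits from being pushed outward forever.

### A. Fallback and Auxiliary Maps

Fix $\varepsilon\in(0,\frac12]$. Let $\mathbf e$ be the last basis vector of $\mathbb R^m$. Let $J$ be the Jordan block given by $(Jx)_i=x_i+\varepsilon x_{i+1}$, where $x_{m+1}:=0$. The fallback and the initial state are
$$f(x,z):=\bigl(e^{-\sigma}(x_1+\dots+x_m)\,\mathbf e,\ 0\bigr),\qquad s_0:=(\mathbf e,0).$$
This map is linear and has rate $\sigma$.

The outward maps are $g_k(x):=Jx+\varphi_k(\|x\|)\,\mathbf e$ for $k\ge1$. We use three choices of $\varphi_k$:

1. *Hölder case:* $\varphi_k(r)=\varepsilon r^{1+\alpha}$.
2. *Smooth case:* $\varphi_k(r)=\varepsilon r^{1+k}$.
3. *Lipschitz case:* $m=1$ and $\varphi_k(r)=(L-1)r$.

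The stable map is
$$h(x):=Jx-(\zeta(x_1),\dots,\zeta(x_m)),\qquad \zeta(y):=\tfrac y2e^{-1/y^2},\quad\zeta(0):=0 .$$
The function $\zeta$ is smooth, odd, strictly increasing and unbounded, with $\zeta'<1$. It is also *flat* at zero, meaning that it vanishes there with all its derivatives.

To see that $h$ is GAS, consider the recursion $y^+=y-\zeta(y)+w$ with $|w|\le\zeta(r)/2$. The interval $[-r,r]$ is invariant, and outside it $|y|$ falls by at least $\zeta(r)/2$ per step. So small initial values and inputs give small solutions, and inputs tending to zero give solutions tending to zero. Apply this to $x_m,x_{m-1},\dots,x_1$ in turn.

Define $W(x):=2\sup_{k\ge0}\|h^k(x)\|$. Since $h^k\to0$ uniformly on compact sets, $W$ is continuous. It satisfies
$$W(0)=0,\qquad W(x)\ge2\|x\|,\qquad W(h(x))\le W(x).$$

### B. Base Maps

Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Given radii $\frac14=u_1>l_1>u_2>l_2>\cdots>0$, put
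$$\chi_k(r):=\psi(r/u_k)\bigl(1-\psi(r/l_k)\bigr),$$
which vanishes outside $(l_k,2u_k)$. Set $X(0,z):=0$ and, for $x\ne0$,
$$X(x,z):=h(x)+\psi\bigl(z/\|x\|\bigr)\sum_{k\ge1}\chi_k(\|x\|)\bigl(g_k(x)-h(x)\bigr).$$
Let $\Lambda\ge1$ satisfy $\|h(x)\|,\|g_k(x)\|\le\Lambda\|x\|$ for all $k$ and all $\|x\|\le1$. We require
$$l_k<u_k/2,\qquad W(x)\le l_k\ \text{ whenever }\ \|x\|\le2\Lambda u_{k+1}. \tag{4}$$
The supports of the $\chi_k$ are then disjoint. Hence $X(x,z)$ is a convex combination of $h(x)$ and at most one $g_k(x)$.

Next, fix a smooth function $Q\ge0$ that is positive exactly on the open set $\{z<2W(x)\}$, is flat at the origin, and satisfies $Q(s)\le\varepsilon\|s\|$. A sum of bump functions covering this set, with rapidly decreasing coefficients, has these properties.

Finally, take smooth functions $P_k\ge0$ such that
$$\begin{gathered}\operatorname{supp}P_k\text{ is a compact subset of }\{z>2W(x)\},\qquad P_k>0\text{ on }\{0\}\times[1/k,k],\\ \|P_k\|_{C^k}\le2^{-k},\qquad P_k(x,z)\le\varepsilon2^{-k}|z|.\end{gathered} \tag{5}$$
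Each $P_k$ can also be made to vanish on any given finite set of points with $x\neq0$, by taking its support close to the $z$-axis. The sum $P:=\sum_kP_k$ is smooth and flat at the origin. The base map is
$$b(x,z):=\bigl(X(x,z),\ z+Q(x,z)-P(x,z)\bigr). \tag{6}$$
The next two propositions hold for every choice satisfying (4) and (5).

**Proposition 1.** *In the Hölder case, $b\in\mathcal B(m,\alpha)$ and $b$ is $C^{1,\min\{\alpha,1\}}$. In the smooth case, $b$ is $C^\infty$. In the Lipschitz case, $b$ is locally Lipschitz and belongs to $\mathcal L(L)$.*

*Proof.* The factor $\psi(z/\|x\|)$ vanishes unless $|z|<2\|x\|$. So $b$ is smooth away from the origin, and $\|x\|$ is comparable to $\|s\|$ wherever the sum in $X$ contributes. The $i$-th derivatives of $\psi(z/\|x\|)\chi_k(\|x\|)$ are $O(\|s\|^{-i})$, uniformly in $k$.

Put $A=\operatorname{diag}(J,1)$, so that $\|A^k\|=O(k^{m-1})$, and let $E(s)=b(s)-As$. Recall that $\zeta$, $Q$ and $P$ are flat.

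In the Hölder case, $\|D^iE(s)\|=O(\|s\|^{1+\alpha-i})$ for $i=0,1,2$, which gives both assertions.

In the smooth case, the contribution of $\varphi_k$ to $D^iE$ is at most $C_i(k+1)^i\|x\|^{1+k-i}$, with $\|x\|\le\frac12$. The active index $k$ tends to infinity as $s\to0$. So all derivatives of $E$ tend to zero, and $E$ is smooth at the origin.

In the Lipschitz case, $DE$ is bounded near the origin and $|X(x,z)|\le L|x|$. The last coordinate of $b$ differs from $z$ by a flat function. □

**Proposition 2.** *The map $b$ is GAS.*

*Proof.* Let $(x_t,z_t)$ be an orbit of $b$.

*Step 1: bounds on $x$.* Each set $\{W(x)\le l_k\}$ is invariant. Indeed, if $\|x\|\le2u_{k+1}$, then $W(X(x,z))\le l_k$ by (4). Otherwise $2u_{k+1}<\|x\|\le l_k$, so $X(x,z)=h(x)$ and $W$ does not increase. Similarly, $\{W(x)\le w\}$ is invariant for all large $w$, since $X=h$ for $\|x\|\ge\frac12$. Thus $x_t$ is bounded, and $\sup_t\|x_t\|\to0$ as $x_0\to0$.

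*Step 2: bounds on $z$.* By (5), $z_{t+1}\ge\min\{z_t,0\}$. If $z_t\ge2W(x_t)$, then $z_{t+1}\le z_t$. Otherwise
$$z_{t+1}\le z_t+\varepsilon(\|x_t\|+|z_t|)\le4W(x_t).$$
Hence $|z_t|\le\max\{|z_0|,4\sup_iW(x_i)\}$. All orbits are therefore bounded, and the origin is Lyapunov stable.

*Step 3: orbits that never enter $\mathcal T:=\{z\ge W(x)\}$.* Along such an orbit $P=0$. So $z_t$ is nondecreasing and bounded, and $Q(x_t,z_t)\to0$. Every limit point then satisfies $2W(x)\le z\le W(x)$, and hence is the origin.

*Step 4: orbits that enter $\mathcal T$.* On $\mathcal T$ we have $z\ge2\|x\|$, so $X=h$ and $W$ does not increase. If $z\le2W(x)$, then $z$ does not decrease. If $z>2W(x)$, its next value is at least $z/2>W(x)$. Thus $\mathcal T$ is invariant, and $x_t\to0$.

On the $z$-axis, $Q=0$ for $z\ge0$ and $P>0$ for $z>0$. Fix $\eta>0$. By continuity and boundedness, for large $t$ the coordinate $z_t$ falls by at least a fixed positive amount when $z_t\ge\eta$, and rises by at most $\eta$ otherwise. Hence $\limsup z_t\le2\eta$. Since $z_t\ge0$ and $\eta$ is arbitrary, $z_t\to0$. □

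### C. Reward and Critic

For a discount factor $\gamma\in[0,1)$, take the critic $v(s):=-|s|^2$. A transition from $s$ to $s^+$ earns the reward
$$v(s)-\gamma v(s^+)-|s|^2\,\mathbf 1\{\text{the step is an override}\}.$$
In the Hölder and smooth cases, $|b(s)|\le(1+3\varepsilon)|s|$ and $|f(s)|\le|s|$. Choose $\varepsilon$ so that $\gamma(1+3\varepsilon)^2<1$. Rewards are then negative away from the goal, and the return of any trajectory telescopes to
$$v(S_0)-\sum_t\gamma^t|S_t|^2\,\mathbf 1\{\text{step } t \text{ is an override}\}.$$
So $\pi_b$ is optimal and $v$ is its exact value function.

In all three cases, everything the wrapper observes is a fixed function of the visited states and its own choices.

## V. LOWER BOUNDS

**Theorem 3.** *Let $n>m\ge1$ and $\sigma>0$, and take the linear fallback $f$ and initial state $s_0$ of Section IV. For every sound wrapper, the following claims hold.*

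- **(C₁)** *For every $\alpha>0$, there is a GAS map $b\in\mathcal B(m,\alpha)$ of class $C^{1,\min\{\alpha,1\}}$ such that, almost surely,*
$$\limsup_{t\to\infty}\frac{N(t)}{\log t}\ge\frac{c(m,\alpha)}{\sigma}.$$
- **(C₂)** *There is a GAS map $b$ of class $C^\infty$ such that, almost surely,*
$$\limsup_{t\to\infty}\frac{N(t)}{\log t}\ge\frac{4(m-1)}{\sigma}.$$
- **(C₃)** *For every $L>1$, there is a locally Lipschitz GAS map $b\in\mathcal L(L)$ such that, almost surely,*
$$\limsup_{t\to\infty}\frac{N(t)}{t}\ge\frac{\log L}{\log L+\sigma}.$$

*In (C₁) and (C₂), the base policy can be taken optimal and the critic exact, for any prescribed discount factor. These two claims also hold for $n=m$, with "Lyapunov stable" in place of "GAS".*

*Proof.* We begin by defining unstable approximations of (6). Let $b_k$ be obtained from (6) by deleting $\chi_i$ and $P_i$ for all $i>k$, and replacing $\chi_k(r)$ by $\psi(r/u_k)$. In other words, the $k$-th annulus is extended down to the origin.

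The map $b_k$ depends only on $u_1,\dots,u_k$, on $l_1,\dots,l_{k-1}$, and on $P_1,\dots,P_k$. The pair $(b_k,f)$ is admissible. Both of its maps preserve the set
$$\mathcal O:=\{(x,z):x_1,\dots,x_{m-1}\ge0,\ x_m>0,\ z\ge0\},$$
which contains $s_0$.

The next two propositions show that convergence under $b_k$ requires many overrides.

**Proposition 3.** *Suppose a trajectory from $s_0$, switched arbitrarily between $b_k$ and $f$, converges to the origin. Then there is a time at which $x$ is a positive multiple of $\mathbf e$, and from which $|x|\le1$, every override acts as $x\mapsto e^{-\sigma}|x|\mathbf e$, and every base step acts as $x\mapsto g_k(x)$.*

*Proof.* Choose a ball $U$ around the origin on which $\|x\|\le u_k$, $|x|\le1$ and $P_1=\dots=P_k=0$. Since $Q$ is flat, we can also arrange that
$$\sqrt m\,Q(x,z)\le\varphi_k(\|x\|)\quad\text{for all }(x,z)\in U\text{ with }0\le z\le\|x\|.$$
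The trajectory eventually stays in $U\cap\mathcal O$. There, a base step never decreases $z$, and makes $z$ positive if it was zero. Convergence therefore forces an override after that time, which produces a state $(\delta\mathbf e,0)$ with $\delta>0$.

From then on, we claim that $\sqrt m\,z\le|x|$. Overrides clearly preserve this inequality. It implies $z\le\|x\|$, so a base step sends $x$ to $g_k(x)$. That step raises $|x|$ by at least $\varphi_k(\|x\|)$ and raises $\sqrt m\,z$ by at most the same amount. The claim and the proposition follow by induction. □

**Proposition 4.** *Let $g(x)=Jx+\varepsilon\|x\|^{1+\alpha}\mathbf e$. Consider a sequence that starts at a positive multiple of $\mathbf e$ and stays in $\{|x|\le1\}$. Suppose each step is either $x\mapsto g(x)$ or an override $x\mapsto e^{-\sigma}|x|\mathbf e$. Then $\limsup_{t\to\infty}\sigma N(t)/\log t\ge c(m,\alpha)$.*

*Proof.* Below, $\kappa$ and $C$ denote positive constants that may change between occurrences. A *run* is a maximal block of consecutive $g$-steps. All vectors are nonnegative, so $|x|$ is nondecreasing during a run. Moreover,
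$$|J^i\mathbf e|=\sum_{p=0}^{d}\binom ip\varepsilon^p\ge\kappa(i+1)^d. \tag{7}$$

*Step 1: one run.* Suppose $|x|\ge\xi$ at some point of a run. After $k$ more steps of the run, variation of constants and (7) give
$$|x|\ge\varepsilon(\xi/\sqrt m)^{1+\alpha}\sum_{i<k}|J^i\mathbf e|\ge\kappa\,\xi^{1+\alpha}k^m .$$
So $|x|$ reaches $2\xi$ within $C\xi^{-1/a}$ steps, unless the run ends first. Sum this over successive doublings and use $|x|\le1$. It follows that at most $C\xi^{-1/a}$ steps of the run remain. In particular, every run is finite.

Consider a run of length $\tau$ that starts at $\delta\mathbf e$. After $\lfloor\tau/2\rfloor$ steps we have $\xi:=|x|\ge\kappa\delta\tau^d$, by (7), and at least $\tau/2$ steps remain. Hence $\delta\tau^d\le C\tau^{-a}$, that is,
$$\log(1/\delta)\ge(d+a)\log\tau-C.$$
By (7) again, the whole run raises $\log|x|$ by at least $(d\log\tau-C)_+$, where $(\cdot)_+$ denotes the positive part.

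*Step 2: all runs.* Let run $i$ start at time $t_i$ and have length $\tau_i$. Each override lowers $\log|x|$ by exactly $\sigma$. Therefore
$$\sigma N(t_i)\ge(d+a)\log\tau_i+\sum_{p<i}(d\log\tau_p-C)_+-C. \tag{8}$$
We may assume that $\limsup\sigma N(t)/\log t$ is finite. Let $M$ be any larger number. There are infinitely many runs, since otherwise $N(t)=t-O(1)$.

At most $N(t_i)+1$ runs precede run $i$, so
$$t_i\le N(t_i)+(N(t_i)+1)\max_{p<i}\tau_p .$$
Since $N(t_i)=O(\log t_i)$, the run lengths are unbounded and
$$\log t_i\le(1+o(1))\max_{p<i}\log\tau_p. \tag{9}$$

*Step 3: record runs.* Let $y_1<y_2<\cdots$ be the successive record values of $\log\tau_i$. They tend to infinity. Take any $d'\in(0,d)$ if $d>0$, and take $d'=0$ if $d=0$. Apply (8) and (9) to the run that sets the record $y_{j+1}$. After discarding finitely many records and renumbering, we obtain
$$(d+a)y_{j+1}+d'(y_1+\dots+y_j)\le My_j\qquad\text{for all }j. \tag{10}$$
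If $d=0$, this gives $M\ge a=c(1,\alpha)$.

If $d>0$, put $Y_j=y_1+\dots+y_j$ and $q_j=Y_j/Y_{j-1}>1$ for $j\ge2$. Dividing (10) by $Y_j$ gives
$$(d+a)(q_{j+1}-1)+d'\le M(1-1/q_j).$$
Thus $q:=\limsup q_j$ is finite and satisfies $(d+a)(q-1)+d'\le M(1-1/q)$. This forces $q>1$, and then
$$M\ge(d+a)+d'+(d+a)(q-1)+\frac{d'}{q-1}\ge\bigl(\sqrt{d+a}+\sqrt{d'}\bigr)^2 .$$
Letting $d'\uparrow d$ gives $M\ge c(m,\alpha)$. □

*Conclusion of the proof of Theorem 3.* Write the claim under consideration as $\limsup N(t)/G(t)\ge c_*$, where $G(t)$ is $\log t$ or $t$. Use the Hölder, smooth and Lipschitz cases for (C₁), (C₂) and (C₃), respectively. We first check that, for every $k$,
$$\limsup_{t\to\infty}N(t)/G(t)\ge c_*\quad\text{almost surely under }(b_k,f). \tag{11}$$
By soundness, Proposition 3 applies almost surely, and a finite shift of time does not affect the upper limit.

- In the Hölder case, (11) is Proposition 4.
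- In the smooth case, use Proposition 4 with $\alpha=k$, and note that $c(m,k)\ge4(m-1)$.
- In the Lipschitz case, $x_t$ is eventually a positive constant times $L^{t-N(t)}e^{-\sigma N(t)}$. Its boundedness gives (11).

We now choose the parameters in stages. Start with $u_1=\frac14$ and any $P_1$ satisfying (5). Suppose $b_k$ has been defined. By (11), there is a deterministic time $T_k$, larger than those chosen earlier, such that the event
$$\mathcal E_k:=\{N(t)/G(t)\ge c_*-1/k\ \text{ for some }t\in[k+1,T_k]\}$$
has probability at least $1-2^{-k}$ under $(b_k,f)$.

Let $F_k$ be the set of states reachable from $s_0$ in at most $T_k$ steps, under any switching between $b_k$ and $f$. It is a finite subset of $\mathcal O$, so all its points have $x\ne0$. Choose, in this order:

1. $l_k<u_k/2$ such that $2l_k<\|x\|$ for every $(x,z)\in F_k$;
2. $u_{k+1}$ small enough to satisfy (4);
3. $P_{k+1}$ satisfying (5) and vanishing on $F_k$.

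Then $b_{k+1}=b_k$ on $F_k$, and hence $F_k\subseteq F_{k+1}$. It follows that the final map $b$ in (6) agrees with $b_k$ on $F_k$, for every $k$.

Consequently, the wrapper's observations and choices up to time $T_k$ have the same law under $(b,f)$ as under $(b_k,f)$. So $\mathbb P[\mathcal E_k]\ge1-2^{-k}$ under $(b,f)$. By the Borel–Cantelli lemma, almost surely all but finitely many $\mathcal E_k$ occur. This proves the three bounds. Propositions 1 and 2 and Section IV-C supply the stated properties of $b$.

For $n=m$, delete the coordinate $z$ and use $x\mapsto X(x,0)$ as the base map. Proposition 1 and Section IV-C are unchanged. Step 1 of Proposition 2 gives Lyapunov stability. Proposition 3 holds because $b_k=g_k$ near the origin and $g_k$ does not decrease $|x|$ on nonnegative vectors. The rest of the proof is the same. ∎

For a class $\mathcal C$ of continuous base maps fixing the origin, define
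$$\Gamma(\mathcal C):=\inf_{\text{sound wrappers}}\ \sup\ \mathbb E\Bigl[\limsup_{t\to\infty}\frac{\sigma N(t)}{\log t}\Bigr].$$
The supremum is over admissible pairs with $b\in\mathcal C$ and $f$ of rate $\sigma$, and over initial states, rewards and critics.

**Corollary 1.** *In $\mathbb R^n$, the value $\Gamma(\mathcal C)$ is as follows.*

| Class $\mathcal C$ | Range | $\Gamma(\mathcal C)$ |
|---|---|---|
| GAS maps in $\mathcal B(m,\alpha)$ | $n>m$, $\alpha>0$ | exactly $c(m,\alpha)$ |
| All Lyapunov stable $C^{1,\alpha}$ maps | $n\ge1$, $\alpha\le1$ | exactly $c(n,\alpha)$ |
| All GAS $C^{1,\alpha}$ maps | $n\ge2$, $\alpha\le1$ | in $[c(n-1,\alpha),\,c(n,\alpha)]$ |
| All GAS $C^\infty$ maps | $n\ge3$ | in $[4(n-2),\,c(n,1)]$ |

*Proof.* The upper bounds follow from Theorems 1 and 2 and the observation after Definition 3. The lower bounds follow from Theorem 3, with $m=n$ in the second row and $m=n-1$ in the last two. ∎

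In the last two rows the order $\log t$ is settled, but the exact constants remain open. The upper bounds are asymptotic, and they assume deterministic dynamics, exact state measurements and a base policy that fixes the goal point. The lower bounds apply to every wrapper that is sound on a larger class of problems, including the stochastic setting of [1] and [2].
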